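# A Short Convergence Proof for Two SAOR Formats for Linear Complementarity Problems with an $H_+$-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we give a short proof of the theorem of Han, Yuan and Jiang that their two SAOR formats for the linear complementarity problem converge from every initial vector when the system matrix is an $H_+$-matrix and $0<\gamma\le\omega\le1$. The proof consists of one estimate and Banach's fixed point theorem. It also yields existence and uniqueness of the solution and an explicit rate, and it covers the larger range $0<\omega<2$, $0\le\gamma\le\omega(2-\omega)$. Finally, an example of order four shows that their further claim of convergence for M-matrices whenever $0<\gamma\le\omega<2$ is false.

**Index Terms**—linear complementarity problem, SAOR method, $H_+$-matrix, contraction, weighted maximum norm

## I. INTRODUCTION

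Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem LCP$(M,q)$ asks for $z\in R^n$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0. \tag{1.1}$$

It arises in quadratic programming, equilibrium models and obstacle problems (see [1]).

Projected relaxation methods for (1.1) were developed by Cryer [2] and Mangasarian [3] for symmetric matrices, and by Ahn [4] for nonsymmetric ones. Variants of AOR and SSOR type are studied in [5–7]. Han, Yuan and Jiang [8] proposed two SAOR formats. Their main result [8, Theorem 3.1] is that both converge when $M$ is an $H_+$-matrix and $0<\gamma\le\omega\le1$.

Two kinds of argument are in use for such results. The first, found in [4] and [8], inverts a triangular matrix to bound the error by a nonnegative iteration matrix, and then shows that this matrix has spectral radius below one. In [8] that step rests on M-matrix comparison and splitting theorems, and unique solvability of (1.1) is quoted separately. Recently, Sengar, Kumar and Deepmala [9, Section 5] treated projected SOR by Banach's theorem in a weighted maximum norm, but they construct the weight from such a spectral radius bound. The second argument shows, by induction over the components, that the Gauss–Seidel version of a maximum norm contraction is again a contraction (see Bertsekas and Tsitsiklis [10, Section 3.1]). It applies as it stands to the case $\gamma=\omega(2-\omega)$.

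In this paper, we prove the whole theorem with no iteration matrix, spectral radius, splitting theorem or induction over the components. We bound the old and the new error by the same number, so that the implicit term of the iteration can be estimated like an explicit one. The ingredients are classical. The weighted norm, and its use to control a mixture of old and new values, are familiar from chaotic and asynchronous relaxation [10–12]. Our estimate is a variant of the largest-component argument for diagonally dominant linear systems. What we contribute is this short route to the theorem, and a counterexample to [8, Corollary 3.2].

We now fix the notation. Inequalities, absolute values and minima of vectors and matrices are taken entrywise, and $e=(1,\dots,1)^T$. The comparison matrix $\langle A\rangle$ of $A=(a_{ij})$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.

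**Definition 1.** A real square matrix $A$ with positive diagonal is

1. an *M-matrix* if its off-diagonal entries are nonpositive, it is nonsingular, and $A^{-1}\ge0$;
2. an *$H_+$-matrix* if $\langle A\rangle$ is an M-matrix.

**Definition 2.** For $x\in R^n$, let $x_+$ have components $\max\{0,x_i\}$. Checking one component at a time, we have

$$|x_+-y_+|\le|x-y|,\qquad x-(x-y)_+=\min\{x,y\}. \tag{1.2}$$

The following is the only result we quote.

**Lemma 1.1** (Banach). *Let $f:R^n\to R^n$ satisfy $\|f(z)-f(y)\|\le c\|z-y\|$ for all $z,y$, for some norm and some $0\le c<1$. Then $f$ has exactly one fixed point $z^*$, and every sequence $z^{k+1}=f(z^k)$ satisfies $\|z^k-z^*\|\le c^k\|z^0-z^*\|$.*

## II. SAOR METHOD FOR LCP$(M,q)$

Suppose that $M$ has positive diagonal. Write $M=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. For $0<\omega<2$ put

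$$\theta=\omega(2-\omega)=1-(1-\omega)^2\in(0,1].$$

By (1.2), the equation

$$z=\big(z-\theta D^{-1}(Mz+q)\big)_+ \tag{2.1}$$

says that $\min\{z,\theta D^{-1}(Mz+q)\}=0$. It is therefore equivalent to (1.1).

The two formats of [8] start from any $z^0\in R^n$ and proceed as follows.

**Format I.** For $k=0,1,2,\dots$, compute

$$z^{k+1}=\big(z^k-D^{-1}\{-\gamma Lz^{k+1}+(\theta M+\gamma L)z^k+\theta q\}\big)_+ .$$

**Format II.** For $k=0,1,2,\dots$, compute

$$z^{k+1}=\big(z^k-D^{-1}\{-\gamma Uz^{k+1}+(\theta M+\gamma U)z^k+\theta q\}\big)_+ .$$

**Remark.**

1. Each equation determines $z^{k+1}$ uniquely, by forward substitution in Format I and by backward substitution in Format II.
2. If $z^{k+1}=z^k$, the terms containing $\gamma$ cancel and (2.1) remains. So the fixed points of either format are exactly the solutions of (1.1).
3. If $0<\gamma\le\omega\le1$, then $\gamma\le\omega\le\omega(2-\omega)=\theta$. So Theorem 3.1 below contains [8, Theorem 3.1].

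## III. CONVERGENCE ANALYSIS FOR $H_+$-MATRIX

Let $(K,N)=(L,U)$ for Format I and $(K,N)=(U,L)$ for Format II, and let $f$ be the operator $z^k\mapsto z^{k+1}$. Substituting $M=D-K-N$, we see that $\xi=f(z)$ satisfies

$$\xi=\Big((1-\theta)z+D^{-1}\{\gamma K\xi+(\theta-\gamma)Kz+\theta Nz-\theta q\}\Big)_+ . \tag{3.1}$$

**Theorem 3.1.** *Let $M$ be an $H_+$-matrix, $q\in R^n$, $0<\omega<2$ and $0\le\gamma\le\omega(2-\omega)$. Then LCP$(M,q)$ has a unique solution $z^*$, and Formats I and II converge to $z^*$ from every $z^0\in R^n$. More precisely, $\|z^k-z^*\|\le c^k\|z^0-z^*\|$, where*

$$v=\langle M\rangle^{-1}De,\qquad \|x\|=\max_i\frac{|x_i|}{v_i},\qquad c=1-\frac{\theta}{\max_i v_i}.$$

**Proof.** Since $\langle M\rangle^{-1}\ge0$ and $\langle M\rangle=D-|K|-|N|$, we have $v\ge0$ and

$$v-e=D^{-1}(|K|+|N|)v\ge0 .$$

Hence $\|\cdot\|$ is a norm and $0\le c<1$.

Let $\xi=f(z)$, $\eta=f(y)$ and $s=\max\{\|z-y\|,\|\xi-\eta\|\}$, so that both $|z-y|$ and $|\xi-\eta|$ are at most $sv$. The coefficients $1-\theta$, $\gamma$, $\theta-\gamma$ and $\theta$ in (3.1) are nonnegative. Subtracting the equations (3.1) for $\xi$ and $\eta$ and using (1.2), we get

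$$
\begin{aligned}
|\xi-\eta|&\le s\Big((1-\theta)v+D^{-1}\{\gamma|K|+(\theta-\gamma)|K|+\theta|N|\}v\Big)\\
&=s\big((1-\theta)v+\theta(v-e)\big)=s(v-\theta e)\le cs\,v .
\end{aligned}
$$

Thus $\|\xi-\eta\|\le c\max\{\|z-y\|,\|\xi-\eta\|\}$. As $c<1$, this forces $\|\xi-\eta\|\le c\|z-y\|$. Lemma 1.1 now applies to $f$, whose fixed points are the solutions of (1.1). ∎

**Corollary 3.2.** *Let $M$ be an M-matrix, $0<\omega<2$ and $0\le\gamma\le\omega(2-\omega)$. Then, for every $q$ and every initial vector, both formats converge to the unique solution of LCP$(M,q)$.*

**Proof.** Here $\langle M\rangle=M$, so $M$ is an $H_+$-matrix. ∎

**Remark.** In [8, Corollary 3.2], this conclusion is asserted for all $0<\gamma\le\omega<2$. The argument there uses the inequality $(\gamma+|\theta-\gamma|)|L|\le\theta|L|$, which fails when $\gamma>\theta$ and $L\ne0$. Example 4.1 shows that the assertion itself is false.

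## IV. NUMERICAL RESULTS

Both examples are computed in exact arithmetic.

**Example 4.1.** Let $I$ be the identity matrix of order two, let $P=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and take

$$M=\begin{pmatrix}3I&-5P\\-5I&9I\end{pmatrix}=\begin{pmatrix}3&0&0&-5\\0&3&-5&0\\-5&0&9&0\\0&-5&0&9\end{pmatrix},\qquad q=-e .$$

This is an M-matrix, because

$$M^{-1}=\begin{pmatrix}9W&5PW\\5W&3W\end{pmatrix}\ge0,\qquad W=(27I-25P)^{-1}=\frac{27I+25P}{104}.$$

The solution of LCP$(M,q)$ is $z^*=(7,7,4,4)^T$. Choose $\gamma=\omega=3/2$, so that $\theta=3/4$. For Format I, equation (3.1) becomes

$$\xi_1=\Big(\frac{z_1+5z_4+1}{4}\Big)_+,\qquad \xi_2=\Big(\frac{z_2+5z_3+1}{4}\Big)_+,$$

$$\xi_3=\Big(\frac{3z_3+10\xi_1-5z_1+1}{12}\Big)_+,\qquad \xi_4=\Big(\frac{3z_4+10\xi_2-5z_2+1}{12}\Big)_+ .$$

Direct substitution gives

$$(8,6,5,3)^T\ \mapsto\ (6,8,3,5)^T\ \mapsto\ (8,6,5,3)^T .$$

So Format I cycles, although $M$ is an M-matrix and $0<\gamma\le\omega<2$. Reversing the order of the rows and columns of $M$, and of the components of the vectors, gives the same cycle for Format II.

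**Example 4.2.** Keep $M$, $q$ and $\omega=3/2$ from Example 4.1, but take $0\le\gamma\le3/4$. Then Theorem 3.1 applies with $v=(36,36,21,21)^T$ and $c=47/48$, and both formats converge to $(7,7,4,4)^T$ from every initial vector.

## V. CONCLUSION

For an $H_+$-matrix with $0<\omega<2$ and $0\le\gamma\le\omega(2-\omega)$, one estimate shows that both SAOR formats are contractions in an explicit norm. This proves the main theorem of [8], together with existence and uniqueness of the solution and a rate of convergence. In the remaining range $\omega(2-\omega)<\gamma\le\omega<2$ considered in [8], convergence can fail even for an M-matrix. We have not determined for which parameters in that range it always holds.

## REFERENCES

[1] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[2] C. W. Cryer, "The solution of a quadratic programming problem using systematic overrelaxation," *SIAM J. Control*, vol. 9, pp. 385–392, 1971.

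[3] O. L. Mangasarian, "Solution of symmetric linear complementarity problems by iterative methods," *J. Optim. Theory Appl.*, vol. 22, pp. 465–485, 1977.

[4] B. H. Ahn, "Solution of nonsymmetric linear complementarity problems by iterative methods," *J. Optim. Theory Appl.*, vol. 33, 1981.

[5] D. J. Yuan and Y. Song, "Modified AOR methods for linear complementarity problem," *Appl. Math. Comput.*, vol. 140, pp. 53–67, 2003.

[6] M. Dehghan and M. Hajarian, "Convergence of SSOR methods for linear complementarity problems," *Oper. Res. Lett.*, vol. 37, pp. 219–223, 2009.

[7] A. Hadjidimos and M. Tzoumas, "On the solution of the linear complementarity problem by the generalized accelerated overrelaxation iterative method," *J. Optim. Theory Appl.*, vol. 165, pp. 545–562, 2015.

[8] X.-L. Han, D.-J. Yuan and S. Jiang, "Two SAOR iterative formats for solving linear complementarity problems."

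[9] A. K. S. Sengar, B. Kumar and Deepmala, "Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems," arXiv:2612.14507, 2026.

[10] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, Englewood Cliffs, 1989.

[11] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, pp. 199–222, 1969.

[12] A. Frommer and D. B. Szyld, "On asynchronous iterations," *J. Comput. Appl. Math.*, vol. 123, pp. 201–216, 2000.
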